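# A Bessel Inequality for Distance Covariance and the Output Dimension of Sequential Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many directions are retained when a random vector is screened by its distance covariance (dCov) with a response, at a positive threshold $\delta$. The predictor has independent standardized coordinates with bounded fourth moments, and the response is arbitrary. In every dimension, backward elimination retains $O(\delta^{-1})$ directions and forward selection retains $O(\delta^{-2})$, although a subspace of dimension $O(\delta^{-1}\log\delta^{-1})$ always meets the stopping rule of forward selection. The first two orders are sharp, and the second is attained by a noiseless linear model. For i.i.d. standardized coordinates, we prove that squared dCov satisfies a dimension-free Bessel inequality if and only if the common law has a finite fourth moment and a square-integrable density. Under this condition, both procedures retain $O(\delta^{-1})$ directions.

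## 1 Introduction

This paper asks how large the output of the *Sequential and Simultaneous Distance-based Dimension Reduction* (S²D²R) method of Ni, Yu, Ko and Huo (2019) can be. For random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, that method targets the orthogonal complement of the set $\mathcal I_X$ of directions $u$ for which $u^TX$ is independent of $Y$. Its forward version collects orthogonal maximizers of the squared distance covariance $\mathcal V^2(u^TX,Y)$. Its backward version discards orthogonal minimizers. Each stops when a threshold is crossed.

Exactly independent directions are rare. Suppose the coordinates of $X$ are independent and non-Gaussian, and $Y=X_1+\dots+X_p$. By the Darmois–Skitovich theorem, $\mathcal I_X=\{0\}$, so the target is all of $\mathbb R^p$. Any reduction achieved in this model is due to the threshold. We therefore ask the following question.

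*With no assumption on how $Y$ is generated, how many orthogonal projections of $X$ can depend on $Y$ at level $\delta$?*

For Pearson's correlation, Bessel's inequality gives the answer: the squared correlations of a scalar response with uncorrelated variables sum to at most one. The analogue for dCov would be
$$
\sum_{a=1}^p\mathcal V^2(u_a^TX,Y)\le C\,\mathbb E\|Y-Y'\|\quad\text{for all }Y\text{ and all orthonormal bases }(u_a),\tag{1.1}
$$
where $Y'$ is an independent copy of $Y$ and $C$ does not depend on $p$. The difficulty is that the projections $u_a^TX$ are uncorrelated but dependent, and dCov responds to nonlinear functions of them at every scale.

### 1.1 Existing Results for Distance-based Dimension Reduction

Dimension reduction by dCov was developed by Sheng and Yin (2013, 2016) and Chen, Yuan and Yin (2019). Their theory concerns a central subspace whose component of $X$ is independent of the remaining component. Ni et al. (2019) assume that $\mathcal I_X$ is a linear subspace, and control the sampling error by a uniform concentration inequality; see also Ni and Huo (2024). They also order the output dimensions of their two versions. These works do not bound either dimension in the absence of exact structure, or quantify the gap between the two.

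### 1.2 Existing Inequalities for Orthogonal Projections

For standard Gaussian $X$, orthogonal projections are independent, and (1.1) follows from the ordinary Bessel inequality. An entropy version appears in Chakrabarti and Regev (2012, Lemma 3.2). Courtade (2024, Theorem 5) proves variance inequalities of this kind for laws that factorize along each subspace considered. Factorization along all directions forces the law to be Gaussian.

Concentration of measure gives two further partial answers.

First, a Poincaré inequality for $X$ implies (1.1) when the projections have uniformly bounded densities. Zahm et al. (2022) similarly use logarithmic Sobolev inequalities for dimension reduction. This route needs coordinates with exponential tails and connected support.

Second, for independent *bounded* coordinates, one can apply the convex concentration inequality of Talagrand (1995) to $\sum_a|u_a^T(X-X')|$ and use formula (2.2) below. This gives our $O(\delta^{-2})$ bound in the bounded case, but not the bounds of order $\delta^{-1}$.

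Finally, Diaconis and Freedman (1984), Hall and Li (1993) and Leeb (2013) describe *most* projections of a high-dimensional vector. Forward selection searches for the exceptional ones.

### 1.3 Summary of main contributions

1. We control dCov in all directions by one quadratic form of trace at most one (Theorem 3.1). No Poincaré inequality or boundedness is needed.
2. We bound the output dimensions of both versions of S²D²R, independently of $p$, $q$ and the response (Theorem 3.2). Both bounds have the optimal order.
3. We characterize the i.i.d. standardized predictors for which (1.1) holds (Theorem 3.3). When the law has an atom and a finite fourth moment, the best constant has order $\sqrt p$.
4. We give a linear model in which forward selection retains a positive fraction of all $p$ directions. At the same threshold, backward elimination retains $O(1)$ directions, and $O(\log p)$ directions meet the forward stopping rule (Theorem 4.3).

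Section 2 sets up the problem, Section 3 states the general results, and Section 4 gives examples. Section 5 concludes. The theorems are proved in the appendix.

### 1.4 Notations

- **Norms:** $\|u\|$ is the Euclidean norm and $\|u\|_4^4=\sum_ju_j^4$. For a function or a random variable, $\|\cdot\|_2$ is the $L^2$ norm.
- **Copies:** $(X',Y')$ is an independent copy of $(X,Y)$, and $\Delta_Y=\mathbb E\|Y-Y'\|$.
- **Characteristic functions:** $\phi_j(s)=\mathbb Ee^{isX_j}$.
- **Spread of a direction:** $L_u(t)=\sum_j\min(1,t^2u_j^2)$. The norm of $u$ after deleting its $n$ entries of largest modulus is $\sigma_n(u)$.
- **Special vectors:** $e_1,\dots,e_p$ is the standard basis, and $\theta=p^{-1/2}(1,\dots,1)^T$.
- **Constants:** $C$ and $c$ are positive and may change from line to line. They depend only on the parameters $\kappa,\gamma,K$ of the assumptions in force, or on the common law $\mu$ in statements about i.i.d. coordinates.

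## 2 Methodology

Section 2.1 defines the dimensions to be compared. Section 2.2 lists the assumptions.

### 2.1 Dimension Reduction at a Positive Threshold

A *response* is any random vector $Y$, of any dimension $q$, defined jointly with $X$ and satisfying $0<\Delta_Y<\infty$.

**Definition 2.1** (Székely, Rizzo and Bakirov, 2007). Let $\nu(ds)$ be the multiple of $\|s\|^{-q-1}ds$ for which $\int(1-\cos s^Ty)\,\nu(ds)=\|y\|$. For an integrable real random variable $S$,
$$
\mathcal V^2(S,Y)=\iint\left|\mathbb Ee^{itS+is^TY}-\mathbb Ee^{itS}\,\mathbb Ee^{is^TY}\right|^2\frac{dt}{\pi t^2}\,\nu(ds).\tag{2.1}
$$

This quantity vanishes exactly under independence. It does not increase when a variable independent of $(S,Y)$ is added to $S$. Under finite second moments (Székely and Rizzo, 2009),
$$
\mathcal V^2(S,Y)=\mathbb E\big[|S-S'|\,B(Y,Y')\big],\tag{2.2}
$$
where $B(y,y')=\|y-y'\|-\mathbb E\|y-Y\|-\mathbb E\|y'-Y\|+\Delta_Y$. We remove the scale of the response by setting
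$$
D(u)=\mathcal V^2(u^TX,Y)/\Delta_Y.
$$
The function $D$ is continuous, and $D(\alpha u)=|\alpha|D(u)$.

**Definition 2.2** (Output dimensions). Fix $\delta\in(0,1]$. Ties are broken arbitrarily.

- *Forward selection* maximizes $D$ over unit vectors orthogonal to those already selected. It selects the maximizer if the maximum exceeds $\delta$, and stops otherwise. The number of selected vectors is $d_{\rm fwd}(\delta)$.
- *Backward elimination* starts from $V=\mathbb R^p$. While a minimizer $u$ of $D$ on the unit sphere of $V$ has $D(u)\le\delta$, it replaces $V$ by $V\cap u^\perp$. The final dimension is $d_{\rm bwd}(\delta)$.
- The *optimal dimension* $d_{\rm opt}(\delta)$ is the least codimension of a subspace on whose unit sphere $D\le\delta$.

A subspace on whose unit sphere $D>\delta$ meets one on whose unit sphere $D\le\delta$ only at the origin. Hence
$$
d_{\rm bwd}(\delta)\le d_{\rm opt}(\delta)\le d_{\rm fwd}(\delta).
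$$
This is the argument used in the proof of Lemma 2.7 of Ni et al. (2019).

### 2.2 Assumptions on the Predictor

**Assumption 2.3** (Independent components). The coordinates of $X$ are independent, with $\mathbb EX_j=0$, $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le\kappa$.

The dimensions in Definition 2.2 are invariant under rotations of $X$. Our bounds on them therefore cover whitened independent component models with an unknown mixing matrix. Some results use one of two further conditions.

**Assumption 2.4** (Cramér's condition). There is $\gamma\in(0,1]$ with $1-|\phi_j(s)|^2\ge\gamma\min(1,s^2)$ for all $j$ and $s$.

**Assumption 2.5** (Square-integrable densities). There is $K\ge1$ such that each $X_j$ has a density $\rho_j$ with $\int\rho_j^2\le K$.

For i.i.d. standardized coordinates, Assumption 2.4 holds whenever the law has a nonzero absolutely continuous part. In particular, it allows atoms.

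## 3 Dimension Analysis

Section 3.1 bounds $D$ pointwise. Section 3.2 deduces bounds on the output dimensions, and Section 3.3 settles when (1.1) holds.

### 3.1 Domination by a Quadratic Form

**Theorem 3.1.** *Under Assumption 2.3, for every response there is a positive semidefinite matrix $M$ with $\operatorname{tr}M\le1$ such that the following hold for all unit vectors $u$. Write $m(u)=u^TMu$.*

*(i) $D(u)\le C\sqrt{m(u)}$.*

*(ii) For every integer $n\ge0$ with $\sigma_n(u)>0$,*
$$
D(u)\le C\left(\frac{m(u)}{\sigma_n(u)^2}+\frac1{n+1}\right).
$$

*(iii) If Assumption 2.4 also holds, then for every $T>0$,*
$$
D(u)\le C\,\frac{T\,m(u)+T^{-1}}{\sqrt{L_u(T)}}.
$$

*(iv) If Assumption 2.5 also holds, then $D(u)\le C\,m(u)$.*

The proof is in Appendix A. We reveal the coordinates in a uniformly random order, as in the covariance identity of Chatterjee (2008). The resulting matrix $M$ contains the Shapley effects of Owen (2014) as a diagonal part. The main step shows that the martingale remainders of $e^{itu^TX}$ are almost orthogonal across frequencies $t$.

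### 3.2 Non-asymptotic Bounds on the Output Dimension

**Theorem 3.2.** *Under Assumption 2.3, for every $p$, every response and every $\delta\in(0,1]$,*
$$
d_{\rm bwd}(\delta)\le\frac C\delta,\qquad d_{\rm opt}(\delta)\le\frac C\delta\log\frac2\delta,\qquad d_{\rm fwd}(\delta)\le\frac C{\delta^2}.
$$
*If Assumption 2.5 also holds, all three dimensions are at most $C/\delta$.*

The proof is in Appendix B. The forward bounds apply to every orthonormal system on which $D>\delta$, so they do not require the direction search to find a global maximum.

The forward and backward bounds also transfer to data. Suppose the sample estimate of $\mathcal V^2(u^TX,Y)$ has error at most $\delta\Delta_Y$, uniformly over unit vectors. If the procedures use the critical value $2\delta\Delta_Y$, every direction whose statistic exceeds that value has $D>\delta$, and the same proofs apply. For bounded data, Theorem 3.3 of Ni et al. (2019) controls this uniform error.

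### 3.3 Characterization of the Bessel Inequality

Let the coordinates of $X$ be i.i.d. with law $\mu$. Define
$$
\mathcal B_p(\mu)=\sup\sum_{a=1}^pD(u_a),
$$
where the supremum is over all responses and all orthonormal bases. This is the best constant in (1.1) in dimension $p$.

**Theorem 3.3** (Bessel inequality for dCov). *Let $\mu$ have mean zero and variance one.*

*(i) $\sup_p\mathcal B_p(\mu)<\infty$ if and only if $\mu$ has a finite fourth moment and a square-integrable density.*

*(ii) If $\mu$ has a finite fourth moment, then $\mathcal B_p(\mu)\le C\sqrt p$. If it also has an atom, then $\mathcal B_p(\mu)\ge c\sqrt p$ for all large $p$.*

The proof is in Appendix C. The density in (i) may be unbounded, have polynomial tails, or be supported on a nowhere dense set. Thus (1.1) holds for many laws that satisfy no Poincaré inequality.

## 4 Examples

Section 4.1 shows that the order $\delta^{-1}$ is attained and that uncorrelated coordinates are not enough. Section 4.2 shows that forward selection attains the order $\delta^{-2}$.

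### 4.1 Illustrative Examples

**Example 4.1** (Normal distribution). Let $X\sim N(0,I_p)$ and $Y=X$. For unit vectors $u,v$ with $\rho=u^Tv$, formula (2.1) gives
$$
\mathcal V^2(u^TX,v^TX)=\frac1{\pi^2}\iint e^{-t^2-s^2}\,\frac{(e^{-\rho ts}-1)^2}{t^2s^2}\,dt\,ds\ge\frac{\rho^2}\pi,
$$
because the even part of $(e^x-1)^2$ is at least $x^2$. For $v$ uniform on the sphere, $\|x\|$ is proportional to $\mathbb E_v|v^Tx|$. Hence (2.2) gives
$$
D(u)=\frac{\mathbb E_v\mathcal V^2(u^TX,v^TX)}{2/\sqrt\pi}\ge\frac1{2\sqrt\pi\,p}.
$$
At $\delta=1/(4p)$, all three dimensions equal $p=1/(4\delta)$.

**Example 4.2** (Scale mixture). Let $Y$ be uniform on $\{1/2,3/2\}$, and let $X\mid Y\sim N(0,YI_p)$. Then $X$ has identity covariance, bounded coordinate fourth moments and a smooth density. However, $D$ equals the same positive constant on the unit sphere for every $p$. Below this constant, all three dimensions equal $p$.

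### 4.2 Comparison of the Two Versions

**Theorem 4.3.** *Let the coordinates of $X$ be i.i.d. and satisfy Assumptions 2.3 and 2.4, and suppose their law has an atom. Let $Y=\theta^TX$. There is $c_0>0$ such that, for all large $p$ and $\delta=c_0/\sqrt p$,*
$$
d_{\rm bwd}(\delta)\le C,\qquad d_{\rm opt}(\delta)\le C\log p,\qquad d_{\rm fwd}(\delta)\ge cp.
$$
*In particular, $d_{\rm fwd}(\delta)$ has order $\delta^{-2}$.*

The proof is in Appendix D. An example of such a law is the equal mixture of $N(0,2)$ and a point mass at zero.

The mechanism is as follows. Forward selection first finds the true index $\theta$ exactly. The orthogonal complement contains the directions $e_j-\theta/\sqrt p$, whose projections are $X_j-Y/\sqrt p$. Here the response shifts the atom of $X_j$ by order $p^{-1/2}$. This produces a squared dCov of order $p^{-1/2}$, whereas shifting a smooth density would produce order $p^{-1}$. Each later step removes only a bounded number of these directions on average.

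## 5 Conclusion

For predictors with independent components and bounded kurtosis, a positive threshold bounds the output dimension of S²D²R whatever the response is. The worst-case orders are $\delta^{-1}$ for backward elimination and $\delta^{-2}$ for forward selection. Square-integrable densities remove the gap. Together with a finite fourth moment, they characterize the Bessel inequality for dCov among i.i.d. standardized predictors.

Two points remain open. We do not know whether the logarithm in the bound on $d_{\rm opt}$ is necessary. Also, for lattice laws such as the Bernoulli law, Appendix C gives orthonormal systems of order $\delta^{-2}$ directions with $D>\delta$, but we have not shown that forward selection finds one.

## Appendix

Appendices A to D prove Theorems 3.1, 3.2, 3.3 and 4.3, in that order.

## A Proof of Theorem 3.1

Fix $u$ and put $S=u^TX$. We write
$$
\chi_j(t)=\phi_j(tu_j),\qquad w_j(t)=\min(1,t^2u_j^2),\qquad\lambda_j(t)=1-|\chi_j(t)|^2,
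$$
and set $L=L_u=\sum_jw_j$ and $\Lambda=\sum_j\lambda_j$.

Let $Z_j=X_j-X_j'$. Then $1-|\phi_j(s)|^2=\mathbb E(1-\cos sZ_j)$, $\mathbb EZ_j^2=2$ and $\mathbb EZ_j^4\le8\kappa$. Elementary bounds on the cosine give
$$
\Lambda\le L,\qquad\Lambda(t-t')\le2\Lambda(t)+2\Lambda(t'),\qquad1-|\phi_j(s)|^2\ge\tfrac23s^2\ \text{ for }s^2\le1/\kappa.\tag{A.1}
$$

### A.1 Construction of the quadratic form

Let $\tau_1,\dots,\tau_p$ be independent and uniform on $[0,1]$, independent of $(X,Y)$. Write $l\prec j$ if $\tau_l<\tau_j$. The symbol $\mathbb E$ denotes expectation with $\tau$ fixed, and $\mathbb E_\tau$ averages over $\tau$. Let $\mathcal F_j^-$ be generated by the $X_l$ with $l\prec j$, and let $\mathcal F_j$ be generated by these and $X_j$.

For a centered, complex, square-integrable function $g$ of $X$, define
$$
d_jg=\mathbb E[g\mid\mathcal F_j]-\mathbb E[g\mid\mathcal F_j^-],\qquad\beta_j=\mathbb E[X_j\,d_jg\mid\mathcal F_j^-],\qquad h_j=\mathbb E_\tau\mathbb E|d_jg|^2.
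$$
Set
$$
\Gamma_\tau u=\Big(\sum_ju_j\beta_j,\ u_1d_1g,\ \dots,\ u_pd_pg\Big),\qquad m_g(u)=\mathbb E_\tau\mathbb E\|\Gamma_\tau u\|^2.
$$
Then $m_g$ is a nonnegative quadratic form on $\mathbb R^p$. Martingale differences are orthogonal, and $\mathbb E|\beta_j|^2\le\mathbb E|d_jg|^2$. Therefore
$$
\sum_jh_j=\|g\|_2^2,\qquad m_g(e_j)\le2h_j,\qquad m_g(u)\ge\sum_ju_j^2h_j.\tag{A.2}
$$

Take $g_s=\mathbb E[e^{is^TY}\mid X]-\mathbb Ee^{is^TY}$. Since $\|g_s\|_2^2\le\mathbb E[1-\cos s^T(Y-Y')]$, we have $\int\|g_s\|_2^2\,\nu(ds)\le\Delta_Y$. Define $M$ by
$$
m(u)=\frac1{2\Delta_Y}\int m_{g_s}(u)\,\nu(ds).
$$
By (A.2), $\operatorname{tr}M\le1$. With $c_g(t)=\mathbb E[ge^{itS}]$, formula (2.1) reads
$$
D(u)=\int\omega(t)\,dt,\qquad\omega(t)=\frac1{\pi\Delta_Yt^2}\int|c_{g_s}(t)|^2\,\nu(ds).
$$

We next express $c_g$ through $\Gamma_\tau u$. Put
$$
\psi_j(s)=\frac{e^{isX_j}-(1+isX_j)\phi_j(s)}s,\qquad\psi_j(0)=0.
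$$
For $|s|>1$ we have $\|\psi_j(s)\|_2\le2$. For $|s|\le1$, write the numerator as $(e^{isX_j}-1-isX_j)+(1+isX_j)(1-\phi_j(s))$, whose $L^2$ norm is at most $(\sqrt\kappa+\sqrt2)s^2/2$. In both cases,
$$
\|\psi_j(s)\|_2^2\le4\kappa\min(1,s^2).
$$
Define $\Phi_\tau(t)=(ie^{itS},\Phi_1,\dots,\Phi_p)$, where
$$
\Phi_j=\exp\Big(it\sum_{l\prec j}u_lX_l\Big)\,\psi_j(tu_j)\prod_{l\succ j}\chi_l(t).
$$
For $F=e^{itS}$, direct computation gives $d_jF=tu_j\big(iX_j\mathbb E[F\mid\mathcal F_j^-]+\Phi_j\big)$. Also $\mathbb E[gF]=\sum_j\mathbb E[d_jg\,d_jF]$ and $\mathbb E\big[d_jg\,X_j\mathbb E[F\mid\mathcal F_j^-]\big]=\mathbb E[\beta_jF]$. Thus, for every order,
$$
c_g(t)/t=\mathbb E\big[\Phi_\tau(t)^T\,\Gamma_\tau u\big].\tag{A.3}
$$
Let $G_\tau(t,t')=\big|\mathbb E[\Phi_\tau(t)^T\overline{\Phi_\tau(t')}]\big|$. By independence,
$$
G_\tau(t,t')\le\prod_l|\chi_l(t-t')|+4\kappa\sum_j\sqrt{w_j(t)w_j(t')}\prod_{l\prec j}|\chi_l(t-t')|\prod_{l\succ j}|\chi_l(t)\chi_l(t')|.\tag{A.4}
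$$
Both (A.3) and (A.4) hold for all $u\in\mathbb R^p$.

### A.2 Estimates over ranges of frequencies

From now on $\|u\|=1$. Put
$$
H(t)=\frac{|t|}{\sqrt{L(t)}},\qquad R(t)=\frac{1+L(t)}{1+\Lambda(t)}\ge1.
$$
Since $H(t)^{-2}=\sum_j\min(t^{-2},u_j^2)$, the function $H$ is continuous and nondecreasing in $|t|$. It equals one for $0<|t|\le1$, and $H(2t)\le2H(t)$.

The first lemma is the Schur test.

**Lemma A.1.** *Let $\Psi$ be a bounded continuous map from an interval $I$ to a Hilbert space. Suppose $|\langle\Psi(t),\Psi(t')\rangle|\le k(t-t')+b(t)b(t')$ with $k,b\ge0$. Then, for every $x$,*
$$
\int_I|\langle\Psi(t),x\rangle|^2dt\le\Big(\int_{I-I}k+\int_Ib^2\Big)\|x\|^2.
$$

*Proof.* Let $a\in L^2(I)$ have bounded support. The inequalities of Young and Cauchy–Schwarz give $\|\int a\Psi\|^2\le(\int_{I-I}k+\int_Ib^2)\|a\|_2^2$. Pair $\int a\Psi$ with $x$ and take the supremum over $a$. ∎

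The second lemma follows the argument of Esseen (1968) for concentration functions.

**Lemma A.2.** *For every $T>0$, $\int_{-2T}^{2T}e^{-\Lambda(t)/8}dt\le CH(T)$.*

*Proof.* Since $H(2T)\le2H(T)$, it suffices to integrate over $[-T,T]$. Let $\Pi$ be the sum of the laws of the $u_jZ_j$, so that $\Lambda(t)=\int(1-\cos tz)\,\Pi(dz)$. The Paley–Zygmund inequality gives $\Pr(|Z_j|\ge1)\ge1/(8\kappa)$. Hence
$$
\ell:=\int\min(1,T^2z^2)\,\Pi(dz)\ge\frac{L(T)}{8\kappa}.
$$
Jensen's inequality for the probability measure $\ell^{-1}\min(1,T^2z^2)\,\Pi(dz)$ gives
$$
\int_{-T}^Te^{-\Lambda(t)/8}dt\le\sup_{z\ne0}\int_{-T}^T\exp\Big(-\frac{\ell\,(1-\cos tz)}{8\min(1,T^2z^2)}\Big)dt.
$$
We use $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. If $T|z|\le1$, the last integral is at most $\int e^{-c\ell t^2/T^2}dt\le CT/\sqrt\ell$. Otherwise, $[-T,T]$ is covered by at most $2T|z|$ periods of the integrand, and each contributes at most $C/(|z|\sqrt\ell)$. ∎

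**Proposition A.3.** *For every $T>0$,*
$$
\int_{|t|\le T}\frac{\omega(t)}{R(t)}\,dt\le C\,m(u)H(T),\qquad\int_{|t|>T}\omega(t)\,dt\le\frac C{T\sqrt{L(T)}}.
$$

*Proof.* We average (A.4) over $\tau$. Given $\tau_j=r$, the other indices precede $j$ independently with probability $r$. Each index $l\ne j$ then contributes the factor
$$
r|\chi_l(t-t')|+(1-r)|\chi_l(t)\chi_l(t')|\le1-x_l,
$$
where
$$
x_l=\frac r2\lambda_l(t-t')+\frac{1-r}2\big(\lambda_l(t)+\lambda_l(t')\big)\in[0,1].
$$
The product over $l\ne j$ is at most $\exp(1-\sum_lx_l)$. Write $\Sigma=\Lambda(t)+\Lambda(t')$. By (A.1),
$$
\sum_lx_l\ge\frac18\Lambda(t-t')+\frac{1-r}4\Sigma.
$$
Moreover,
$$
\int_0^1e^{-(1-r)\Sigma/4}dr\le\frac5{1+\Sigma}\le\frac5{\sqrt{(1+\Lambda(t))(1+\Lambda(t'))}}.
$$
We also have $\sum_j\sqrt{w_j(t)w_j(t')}\le\sqrt{L(t)L(t')}$ and $\prod_l|\chi_l|\le e^{-\Lambda/2}$. Together, these bounds give
$$
\mathbb E_\tau G_\tau(t,t')\le C\sqrt{R(t)R(t')}\;e^{-\Lambda(t-t')/8}.
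$$
Apply Lemma A.1 to $\Phi_\tau(t)/\sqrt{R(t)}$ on $[-T,T]$, in the $L^2$ space of $(X,\tau)$. By (A.3) and Lemma A.2,
$$
\int_{-T}^T\frac{|c_g(t)|^2}{t^2R(t)}\,dt\le CH(T)\,m_g(u).
$$
Take $g=g_s$ and integrate over $s$ to obtain the first assertion.

Next apply Lemma A.1 to $\Psi(t)=e^{itS}$. This gives $\int_{-T}^T|c_g|^2\le CH(T)\|g\|_2^2$, and therefore $\int_{-T}^Tt^2\omega(t)\,dt\le CH(T)$ for every $T$. The shell $2^iT<|t|\le2^{i+1}T$ thus contributes at most $C2^{-i}/(T\sqrt{L(T)})$ to $\int\omega$. Summing over $i\ge0$ proves the second assertion. ∎

### A.3 Proof of parts (i)–(iii)

(i) For $T\ge1$ we have $L(T)\ge1$, so $R\le2L(T)$ on $[-T,T]$. Proposition A.3 gives $D(u)\le C(x\,m(u)+1/x)$ with $x=T\sqrt{L(T)}$. Here $x$ takes every value in $[1,\infty)$. Since $m(u)\le1$, the infimum over $x$ is $2C\sqrt{m(u)}$.

(ii) Write $\sigma=\sigma_n(u)$. Let $a>0$ be the $(n+1)$th largest of the $|u_j|$, and put $T=1/(a\sqrt\kappa)$. Both $T^2$ and $L(T)$ are at least $(n+1)/\kappa$. The frequencies $|t|>T$ therefore contribute at most $C/(n+1)$.

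For $0<|t|\le T$, (A.1) gives $\Lambda(t)\ge\frac23\sigma^2t^2$. It follows that
$$
R(t)\le\frac3{\sigma^2H(t)^2}.
$$
Indeed, $R\le2$ when $|t|\le1$, and $R\le2L/\Lambda$ otherwise.

For $i\ge0$, let $E_i=\{0<|t|\le T:2^i\le H(t)<2^{i+1}\}$. If $E_i$ is nonempty, then $H(\sup E_i)\le2^{i+1}$. Applying Proposition A.3 at $\sup E_i$ gives
$$
\int_{E_i}\omega\le\frac3{\sigma^24^i}\,C\,m(u)\,2^{i+1}.
$$
The sum over $i$ is at most $Cm(u)/\sigma^2$.

(iii) Assumption 2.4 gives $\Lambda\ge\gamma L$, so $R\le1/\gamma$. Now add the two bounds of Proposition A.3. ∎

### A.4 Proof of part (iv)

It suffices to prove, for every centered $g$, that
$$
\int|c_g(t)|^2\,t^{-2}\,dt\le C\,m_g(u).\tag{A.5}
$$

**Consequences of Assumption 2.5.** The density of $Z_j$ is at most $K$, and $\Pr(|Z_j|>2)\le1/2$. For $s\ne0$, put $\eta=\min(1,|s|)/(24K)$. The points $z\in[-2,2]$ with $\operatorname{dist}(sz,2\pi\mathbb Z)<\eta$ are covered by at most $|s|+2$ intervals of length $2\eta/|s|$. Their total length is at most $1/(4K)$. Hence
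$$
1-|\phi_j(s)|^2\ge\tfrac14(1-\cos\eta)\ge\eta^2/16.
$$
So Assumption 2.4 holds with $\gamma$ depending only on $K$.

Since $w_j\le(1-|\chi_j|^2)/\gamma$, a telescoping sum gives, for every index set $I$,
$$
\sum_{j\in I}w_j(t)\prod_{l\in I,\,l\succ j}|\chi_l(t)|^2\le1/\gamma.\tag{A.6}
$$
For $r\ge2$, Plancherel's identity gives
$$
\int|\phi_j|^r\le\int_{-1}^1e^{-\gamma rs^2/2}ds+2\pi K(1-\gamma)^{(r-2)/2}\le\frac C{\sqrt r}.
$$
Let $v_I=\sum_{j\in I}u_j^2>0$. Hölder's inequality with exponents $v_I/u_j^2$ now yields
$$
\int\prod_{j\in I}|\chi_j(t)|^\alpha\,dt\le\frac C{\sqrt{\alpha v_I}}\qquad\text{whenever }\alpha v_I\ge2\max_{j\in I}u_j^2.\tag{A.7}
$$

**Case 1: $\max_ju_j^2\le1/4$.** Fix $\tau$. Some initial segment $I$ of the order has $v_I\in[1/2,3/4]$. Put $k=\prod_{l\in I}|\chi_l|$ and $b=\prod_{l\notin I}|\chi_l|$. By (A.7), $\int k$ and $\int b^2$ are at most $C$.

In (A.4), each term with $j\notin I$ contains the factor $k(t-t')$, and each term with $j\in I$ contains the factor $b(t)b(t')$. Apply Cauchy–Schwarz and (A.6) to the two groups. This gives
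$$
G_\tau(t,t')\le(1+4\kappa/\gamma)\big(k(t-t')+b(t)b(t')\big).
$$
By (A.3) and Lemma A.1, the left side of (A.5) is at most $C\,\mathbb E\|\Gamma_\tau u\|^2$. Averaging over $\tau$ proves (A.5).

**Case 2: $u_J^2>1/4$ for some $J$.** Let $\partial_jF=F-\mathbb E[F\mid X_l,\ l\ne j]$ and $v=u-u_Je_J$. Then
$$
c_g(t)=\chi_J(t)\,\mathbb E[ge^{itv^TX}]+\mathbb E[g\,\partial_Je^{itS}].\tag{A.8}
$$
For the first term, apply (A.3), (A.4) with $t'=t$, and (A.6) to the vector $v$. They give $|\mathbb E[ge^{itv^TX}]|^2\le Ct^2m_g(v)$. By (A.2),
$$
m_g(v)\le2m_g(u)+4u_J^2h_J\le6m_g(u).
$$
Since $\int|\chi_J|^2\le4\pi K$, the first term of (A.8) satisfies the bound (A.5).

For the second term, use the orthogonal Hoeffding decomposition $F=\sum_AF_A$ over subsets of the coordinates (Efron and Stein, 1981). We have $\partial_jF=\sum_{A\ni j}F_A$. Also, $d_jg$ is the sum of the $g_A$ for which $j$ is the last element of $A$. Hence $h_J=\sum_{A\ni J}\|g_A\|_2^2/|A|$, and Cauchy–Schwarz gives
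$$
|\mathbb E[g\,\partial_JF]|^2\le h_J\sum_A|A|\,\|F_A\|_2^2=h_J\sum_j\|\partial_jF\|_2^2.\tag{A.9}
$$
Take $F=f(S)$ with $f$ smooth and bounded. Let $S^j$ be $S$ with $X_j$ replaced by $X_j'$. Then $\|\partial_jF\|_2^2=\frac12\mathbb E|f(S)-f(S^j)|^2$, and
$$
|f(S)-f(S^j)|^2\le\int|f'(x)|^2\,(S-S^j)\big(\mathbf 1_{\{S>x\}}-\mathbf 1_{\{S^j>x\}}\big)\,dx.
$$
By exchangeability, the factor multiplying $|f'(x)|^2$ has expectation $2\mathbb E[u_jX_j\mathbf 1_{\{S>x\}}]$. Summing over $j$ gives
$$
\sum_j\|\partial_jF\|_2^2\le\int|f'(x)|^2\,\mathbb E[S\mathbf 1_{\{S>x\}}]\,dx\le\tfrac12\|f'\|_2^2.\tag{A.10}
$$
Choose $f(x)=\int a(t)e^{itx}t^{-1}dt$, where $a$ is continuous with compact support in $\mathbb R\setminus\{0\}$. Then $\|f'\|_2^2=2\pi\|a\|_2^2$. Combining (A.9) and (A.10) and taking the supremum over $a$, we obtain
$$
\int|\mathbb E[g\,\partial_Je^{itS}]|^2\,t^{-2}dt\le\pi h_J\le4\pi\,m_g(u).
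$$
This proves (A.5). ∎

## B Proof of Theorem 3.2

**Forward selection.** For orthonormal $u_1,\dots,u_d$ we have $\sum_am(u_a)\le1$. Theorem 3.1(i) and (iv) give
$$
\sum_aD(u_a)^2\le C,\qquad\text{and, under Assumption 2.5,}\qquad\sum_aD(u_a)\le C.\tag{B.1}
$$
Every selected vector has $D>\delta$, so both forward bounds follow.

**Backward elimination.** For a unit vector $u$, let $n=\lfloor1/(4\|u\|_4^4)\rfloor$. By Cauchy–Schwarz, $1-\sigma_n(u)^2\le\sqrt n\,\|u\|_4^2\le1/2$. Theorem 3.1(ii) gives
$$
D(u)\le C\big(m(u)+\|u\|_4^4\big).
$$
Let $u$ be uniform on the unit sphere of a $d$-dimensional subspace with projection matrix $P$. Then
$$
\mathbb E\,m(u)=\frac{\operatorname{tr}(MP)}d\le\frac1d,\qquad\mathbb E\|u\|_4^4=\frac{3\sum_jP_{jj}^2}{d(d+2)}\le\frac3d.\tag{B.2}
$$
On the unit sphere of the output subspace we have $D>\delta$. Thus $d_{\rm bwd}(\delta)\le C/\delta$.

**Optimal dimension.** We need a weighted version of the random-kernel construction of Kashin (1977). The proof is a restricted isometry argument in the style of Candès and Tao (2005).

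**Lemma B.1.** *Let $M$ be positive semidefinite with $\operatorname{tr}M\le1$. For an integer $n\ge1$ and $\varepsilon\in(0,1]$, there is a subspace $W$ of codimension at most $Cn\log(2n/\varepsilon)$, with $C$ absolute, such that every unit $u\in W$ satisfies*
$$
u^TMu\le\sigma_n(u)^2/n+\varepsilon.
$$

*Proof.* Put $\eta=(\varepsilon/(50n))^2$ and $k=\lceil C_0n\log(2n/\varepsilon)\rceil$. Choose the absolute constant $C_0$ so that $k\ge578n$ and $(1+1/\eta)^ne^{-k/32}\le1/4$. If $k\ge p$, take $W=\{0\}$.

Otherwise, let $P$ project onto the orthogonal complement of the $k$ leading eigenvectors of $M$, and put $A=M^{1/2}P$. Then $\|A\|_{\rm op}\le k^{-1/2}$ and $\|A\|_{\rm F}\le1$. Call a column $a_j$ of $A$ *heavy* if $\|a_j\|^2>\eta$, and *light* otherwise. At most $1/\eta$ columns are heavy.

Let $G$ be a $k\times p$ matrix with independent $N(0,1/k)$ entries. Each of the following events has probability at least $3/4$.

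(a) $\|GA\|_{\rm op}\le8/\sqrt k$. This follows from the Chevet–Gordon bound $\mathbb E\|GA\|_{\rm op}\le\|A\|_{\rm op}+\|A\|_{\rm F}/\sqrt k$ (Gordon, 1985).

(b) $\|Ga_j\|\le2\eta^{1/4}$ for every light column. Indeed, the sum of $\mathbb E\|Ga_j\|^4\le3\|a_j\|^4$ over the light columns is at most $3\eta$.

(c) $\|Gx\|\ge\|x\|/2$ for all $x$ in the span of any $n$ or fewer heavy columns. On a fixed subspace of dimension at most $k/16$, this fails with probability at most $e^{-k/32}$ (Davidson and Szarek, 2001, Theorem II.13). There are at most $(1+1/\eta)^n$ such spans.

Fix $G$ satisfying all three, and let $W=\operatorname{range}(P)\cap\ker(GA)$. Its codimension is at most $2k$.

For a unit $u\in W$, write $u=x+y+z$. Here $x$ and $y$ consist of those among the $n$ largest entries whose columns are heavy and light, respectively. Thus $\|z\|=\sigma_n(u)$. Since $GAx=-GAy-GAz$,
$$
\|Ax\|\le2\|GAy\|+2\|GAz\|\le4\sqrt n\,\eta^{1/4}+16\,\sigma_n(u)/\sqrt k.
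$$
Also $\|Ay\|\le\sqrt n\,\eta^{1/4}$ and $\|Az\|\le\sigma_n(u)/\sqrt k$. Therefore
$$
u^TMu=\|Au\|^2\le50\,n\sqrt\eta+578\,\sigma_n(u)^2/k\le\varepsilon+\sigma_n(u)^2/n.\qquad∎
$$

Apply the lemma with $\varepsilon=n^{-2}$, and let $u\in W$ be a unit vector. If $\sigma_n(u)^2\le1/n$, then $m(u)\le2/n^2$, and Theorem 3.1(i) gives $D(u)\le C/n$. Otherwise $m(u)\le2\sigma_n(u)^2/n$, and Theorem 3.1(ii) gives the same bound. Taking $n=\lceil C/\delta\rceil$ completes the proof. ∎

## C Proof of Theorem 3.3

Sufficiency in (i) is the second bound in (B.1). The upper bound in (ii) follows from the first bound and Cauchy–Schwarz. It remains to prove the lower bounds. Let $\phi$ be the characteristic function of $\mu$.

### C.1 Necessity of the density and the effect of an atom

**Lemma C.1.** *Let $\mu$ have mean zero and variance one, let $Y=\theta^TX$, and let $\alpha\in\{1,2\}$. For all large $p$ and all $j$,*
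$$
p\,D\big(e_j-\alpha\theta/\sqrt p\big)\ge c\int_0^{\sqrt p/2}|\phi(t)|^2dt-C.
$$

*Proof.* By symmetry, take $j=1$. Let $Y_0=Y-X_1/\sqrt p$, with characteristic function $\zeta_p$. The projection in question is $S=(1-\alpha/p)X_1-\alpha Y_0/\sqrt p$.

Replacing $Y$ by $Y_0$ changes the difference of characteristic functions in (2.1) by at most $2|s|/\sqrt p$. After this replacement, the difference equals
$$
\phi\big((1-\alpha/p)t\big)\,\eta_p(\alpha t/\sqrt p,s),\qquad\eta_p(x,s)=\zeta_p(s-x)-\zeta_p(-x)\zeta_p(s).
$$
By the central limit theorem and the bound $|\zeta_p''|\le1$, both $\zeta_p$ and $\zeta_p'$ converge locally uniformly to their Gaussian counterparts. Since $\eta_p(0,s)=0$, it follows that, uniformly on $(0,2]\times[1,2]$,
$$
\frac{\eta_p(x,s)}x\longrightarrow e^{-(x^2+s^2)/2}\,\frac{e^{sx}-1}x\ge e^{-4}.
$$
So for large $p$, $t\in[1,\sqrt p]$ and $s\in[1,2]$, the squared modulus in (2.1) is at least
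$$
p^{-1}\Big(c\,t^2\big|\phi((1-\alpha/p)t)\big|^2-16\Big).
$$
Integrate over this rectangle and use $\Delta_Y\le\sqrt2$. ∎

The vectors $e_j-2\theta/\sqrt p$ are the columns of the reflection $I-2\theta\theta^T$, so they form an orthonormal basis. Hence, for large $p$,
$$
\mathcal B_p(\mu)\ge c\int_0^{\sqrt p/2}|\phi|^2-C.
$$
If $\mathcal B_p(\mu)$ is bounded, then $\phi\in L^2$, and $\mu$ has a square-integrable density.

Wiener's theorem states that $T^{-1}\int_0^T|\phi|^2\to\sum_x\mu(\{x\})^2$. If $\mu$ has an atom, we therefore have, for large $p$,
$$
D\big(e_j-\alpha\theta/\sqrt p\big)\ge c/\sqrt p,\qquad\alpha\in\{1,2\}.\tag{C.1}
$$
With $\alpha=2$, this proves the lower bound in (ii).

### C.2 Necessity of the fourth moment

Let $f$ be a bounded real function with $\mathbb Ef(X_1)=0$ and $\mathbb Ef(X_1)^2=1$. Put
$$
Y=p^{-1/2}\sum_jf(X_j),\qquad\vartheta=\mathbb E[X_1^2f(X_1)].
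$$
Let $p$ run through the powers of two. A normalized Hadamard matrix provides $p-1$ orthonormal vectors whose entries are $\pm p^{-1/2}$, with equally many of each sign. Let $u$ be one of them.

Set $Z=X_1-X_2$ and $W=f(X_1)+f(X_2)$. The pairs $(Z,W)$ and $(-Z,W)$ have the same law. Pairing coordinates of opposite signs shows that the difference of characteristic functions in (2.1) is $a^{p/2}-b^{p/2}$, where
$$
a=\mathbb E\big[\cos(tZ/\sqrt p)\,e^{isW/\sqrt p}\big],\qquad b=\mathbb E\cos(tZ/\sqrt p)\;\mathbb Ee^{isW/\sqrt p}.
$$
The difference $a-b$ is the covariance of $\cos(tZ/\sqrt p)-1$ and $e^{isW/\sqrt p}-1$. Since $W$ is bounded and $\mathbb EZ^2<\infty$, dominated convergence gives
$$
p^{3/2}(a-b)\to-\tfrac i2\,t^2s\operatorname{Cov}(Z^2,W)=-i\,t^2s\,\vartheta.
$$
Also $b^{p/2}\to e^{-(t^2+s^2)/2}$. Therefore
$$
\sqrt p\,\big(a^{p/2}-b^{p/2}\big)\to-\tfrac i2\,t^2s\,\vartheta\,e^{-(t^2+s^2)/2}.
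$$
By Fatou's lemma, $\liminf p\,\mathcal V^2(u^TX,Y)\ge\vartheta^2/(8\pi)$. As $\Delta_Y\le\sqrt2$, we obtain $\sup_p\mathcal B_p(\mu)\ge\vartheta^2/(8\sqrt2\,\pi)$.

Finally, let $f$ be the standardized version of $\min(x^2,r)$. Then $\vartheta^2\ge\operatorname{Var}\min(X_1^2,r)$. If the fourth moment is infinite, this tends to infinity with $r$. ∎

## D Proof of Theorem 4.3

Throughout, $p$ is large, so that $\Delta_Y\ge1$; note that $\Delta_Y\to2/\sqrt\pi$. By (C.1), we may fix $c_0\in(0,1)$ such that
$$
D\big(e_j-\theta/\sqrt p\big)\ge3c_0/\sqrt p=3\delta\quad\text{for all }j.\tag{D.1}
$$

**Step 1: dependent directions in $\theta^\perp$ are nearly sparse.** Let $u\perp\theta$ be a unit vector. Both $D(u)$ and $L_u$ are invariant under permutations of the coordinates. The average of $uu^T$ over these permutations is $(I-\theta\theta^T)/(p-1)$. Averaging Theorem 3.1(iii) with $T=\sqrt p$ therefore gives
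$$
D(u)\le C_1\big/\sqrt{p\,L_u(\sqrt p)}.\tag{D.2}
$$
With $\ell=(C_1/c_0)^2$, it follows that for such $u$,
$$
D(u)>\delta\quad\Longrightarrow\quad L_u(\sqrt p)<\ell.\tag{D.3}
$$

**Step 2: the two upper bounds.** By (B.2), each $d$-dimensional subspace of $\theta^\perp$ contains a unit vector with $\|u\|_4^4\le3/d$. Since $\min(1,x)\ge x-x^2$, this vector satisfies
$$
L_u(\sqrt p)\ge L_u(\sqrt d/2)\ge d/4-3d/16=d/16.
$$
Intersecting the backward output with $\theta^\perp$ and using (D.3) gives $d_{\rm bwd}(\delta)\le16\ell+1$.

Next apply Lemma B.1 with $M=I/p$, $\varepsilon=1/(2p)$ and $n=\lceil2\ell\rceil$. It gives a subspace $W$ of codimension at most $C\log p$ whose unit vectors satisfy $p\,\sigma_n(u)^2\ge n/2$. For these vectors,
$$
L_u(\sqrt p)\ge\min\big(n,\ p\,\sigma_n(u)^2\big)\ge\ell.
$$
By (D.3), $D\le\delta$ on the unit sphere of $W\cap\theta^\perp$. Hence $d_{\rm opt}(\delta)\le C\log p$.

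**Step 3: the first selected vector is $\pm\theta$.** Up to sign, write a maximizer as $u=\rho\theta+\sigma v$. Here $v\perp\theta$ is a unit vector, $\rho,\sigma\ge0$ and $\rho^2+\sigma^2=1$.

We first show that $\rho\to1$. Pass to a subsequence along which $\rho\to\rho_\infty$ and $(v^TX,Y)$ converges in law to a pair $(\xi_1,\xi_2)$. Then $\xi_2\sim N(0,1)$. For pairs of variables with variances at most one, the squared modulus in (2.1) is at most $\min(1,t^2)\min(1,s^2)$. So dCov is continuous under convergence in law of such pairs.

By (D.2), $\mathcal V^2(\xi_1,\xi_2)=0$, so $\xi_1$ and $\xi_2$ are independent. Consequently,
$$
\lim\mathcal V^2(u^TX,Y)\le\rho_\infty\mathcal V^2(\xi_2,\xi_2).
$$
Maximality gives $\mathcal V^2(u^TX,Y)\ge\mathcal V^2(Y,Y)\to\mathcal V^2(\xi_2,\xi_2)>0$. Thus $\rho_\infty=1$.

We now show that $\sigma=0$ for large $p$. Put $U=Y-Y'$ and $V=v^T(X-X')$. Exchangeability of the coordinates gives $\mathbb E[V\mid Y,Y']=0$, and $\mathbb EV^4\le C$. Write
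$$
|\rho U+\sigma V|=\rho|U|+\sigma V\operatorname{sgn}(U)+Q,\qquad0\le Q\le2\sigma|V|\,\mathbf 1_{\{\rho|U|\le\sigma|V|\}}.
$$
The law of $Y$ tends to $N(0,1)$ in the Wasserstein distance $W_1$. Hence, uniformly,
$$
B(Y,Y')\le|U|-2\sqrt{2/\pi}+2/\sqrt\pi+o(1)\le|U|-1/3.
$$
It follows that
$$
B(Y,Y')\,Q\le2\sigma|U||V|\,\mathbf 1_{\{1/3\le|U|\le\sigma|V|/\rho\}}\le18\,\sigma^4V^4/\rho^3.
$$
By (2.2) and maximality,
$$
\mathcal V^2(Y,Y)\le\mathcal V^2(u^TX,Y)\le\rho\,\mathcal V^2(Y,Y)+C\sigma^4.
$$
Since $1-\rho\ge\sigma^2/2$ and $\sigma\to0$, this forces $\sigma=0$ for large $p$. Also $D(\theta)\ge c>\delta$, so the vector is selected.

**Step 4: forward selection cannot stop early.** Suppose $u_1=\pm\theta,u_2,\dots,u_k$ have been selected, with $k\le c_0^2p/(4\ell)$. By (D.3),
$$
\sum_{j=1}^p\sum_{a=2}^k\min(1,p\,u_{aj}^2)\le k\ell\le c_0^2p/4.
$$
For some $j$, the inner sum is at most $c_0^2/4<1$. For this $j$, we have $\sum_{a=2}^ku_{aj}^2\le\delta^2/4$. Let $w$ be the projection of $e_j$ onto the orthogonal complement of $u_1,\dots,u_k$. Then
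$$
\big\|w-(e_j-\theta/\sqrt p)\big\|\le\delta/2.
$$
Double centering is an orthogonal projection in $L^2$, so $\|B(Y,Y')\|_2\le\|Y-Y'\|_2=\sqrt2$. By (2.2), $D$ is therefore $2$-Lipschitz. With (D.1), this gives $D(w)\ge2\delta$.

Since $0<\|w\|\le1$, the unit vector $w/\|w\|$ has $D\ge2\delta$, and the procedure continues. Hence $d_{\rm fwd}(\delta)>c_0^2p/(4\ell)$. ∎
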